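\documentclass[a4paper,11pt]{amsart}

\title{A short proof of the confidence disc for Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\V{{\mathrm{Var}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{abstract}
Akaoka, Okamura and Otobe found an asymptotic confidence disc, centred at the geometric mean, for the complex parameter $\gamma=\mu+i\sigma$ of a Cauchy distribution. We give a short and self-contained proof of their theorem, with no contour integral and no fractional moment. The centred logarithm of a Cauchy random variable is a power series, without constant term, in a uniform point of the unit circle. Everything the theorem requires of the Cauchy distribution can be read off from this series.
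\end{abstract}

\maketitle

\section{Introduction}

A Cauchy random variable has no mean, so confidence regions for its location $\mu$ and scale $\sigma$ cannot be built on the sample average. Haas, Bain and Antle \cite{Haas} and Hinkley \cite{Hinkley} used maximum likelihood instead. Akaoka, Okamura and Otobe \cite[Theorem 3.5]{Disc} obtained a region in closed form. It is a disc in the complex plane, centred at the geometric mean of the sample, which contains $\gamma=\mu+i\sigma$ with a prescribed limiting probability. The purpose of this note is to simplify the proof of that theorem.

The argument in \cite{Disc} has three parts. First, Cauchy's integral formula on the upper half plane gives $\E[\log X]$ and $\E[(\log X)^2]$. Next, $\E[|X|^p]$ is evaluated along a keyhole contour and expanded to second order in $p$, which gives the variance of $\log X$. Finally, four lemmas lead from the central limit theorem for the logarithms to one for the studentised geometric mean.

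The shortest route we know in the literature combines the residue formula \cite[(1.1)]{Bahadur} with the delta method for quasi-arithmetic means \cite[Theorem 1.5]{Limit}. It avoids the keyhole contour. Written out in full, however, it still needs a contour indented at the branch point of the logarithm, estimates on the arcs near $0$ and $\infty$, and a separate check of square integrability.

We replace these computations by the single identity
\[
\log X-\log\gamma=\sum_{n=1}^{\infty}\frac{1-(\bar\gamma/\gamma)^n}{n}\,W^n,
\]
where $W$ is uniform on the unit circle. The coefficients are square summable, so the variance is finite. Only positive powers of $W$ occur, so the series and its square both have mean zero. The first of these two facts locates the centre of the confidence region, and the second makes the region round. The value of the variance is never needed.

The ingredients are classical. The complex parameter and the M\"obius correspondence between Cauchy distributions on the line and on the circle were developed by McCullagh \cite{McCullagh}, and the map we use appears in \cite[Section 2]{Okamura}. The closest earlier use of the series that we know is by Markowsky \cite[Proposition 1]{Markowsky}. He applies Parseval's identity to the Taylor series of $\arctan$, which is essentially the case $\gamma=i$, to compute the mean exit time of Brownian motion from a strip. What we add is the observation that this kind of expansion proves the confidence disc directly. The resulting statements are all due to \cite{Disc}.

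We establish the series in Section \ref{sec:series} (Proposition \ref{prop:key}). In Section \ref{sec:disc} we deduce a central limit theorem (Lemma \ref{lem:clt}), the disc (Theorem \ref{thm:disc}), and the square and intervals (Corollary \ref{cor:square}).

\section{An auxiliary series for Cauchy distribution}\label{sec:series}

Let $\gamma=\mu+i\sigma$ with $\mu\in\R$ and $\sigma>0$, and put $\theta:=\arg\gamma\in(0,\pi)$. We write $X\sim C(\gamma)$ if $X$ has density $\sigma/(\pi|x-\gamma|^2)$ on $\R$. Equivalently,
\[
X=\mu-\sigma\cot U,\qquad U\text{ uniform on }(0,\pi).
\]
We discard the null event $\{X=0\}$. The logarithm is the principal one, with imaginary part in $(-\pi,\pi]$, and $x^p:=\exp(p\log x)$. Other branches are treated in Remark \ref{rem:branch}.

We will use the logarithmic series
\begin{equation}\label{eq:log}
-\log(1-w)=\sum_{n=1}^{\infty}\frac{w^n}{n},\qquad |w|=1,\ w\neq1.
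\end{equation}
This is elementary calculus. The left-hand side is $\int_0^1 w(1-tw)^{-1}\,dt$, and it differs from the $m$-th partial sum by $\int_0^1 t^m w^{m+1}(1-tw)^{-1}\,dt$, which tends to $0$.

\begin{proposition}\label{prop:key}
Let $X\sim C(\gamma)$ and $Y:=\log X-\log\gamma$. Then $v:=\E[|Y|^2]$ is positive and finite, and
\[
\E[Y]=\E[Y^2]=0.
\]
\end{proposition}

\begin{proof}
Put $W:=e^{2iU}$ and $q:=\bar\gamma/\gamma$. Since $-\cot U=i(1+W)/(1-W)$, we have
\[
\frac{X}{\gamma}=\frac{1-qW}{1-W}.
\]
The points $W$ and $qW$ lie on the unit circle and differ from $1$, so the numerator and the denominator have positive real parts. Hence $\log(1-qW)-\log(1-W)$ is a logarithm of $X/\gamma$ with imaginary part in $(-\pi,\pi)$. So is $Y$, because $\im Y\in\{-\theta,\pi-\theta\}$. The two are therefore equal, and \eqref{eq:log} gives
\begin{equation}\label{eq:series}
Y=\sum_{n=1}^{\infty}\frac{1-q^n}{n}\,W^n.
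\end{equation}

Let $Y^{(m)}$ be the $m$-th partial sum. As $\E[W^k]=0$ for every integer $k\neq0$, the powers of $W$ are orthonormal. By Fatou's lemma,
\[
\E\bigl[|Y-Y^{(m)}|^2\bigr]\leq\liminf_{l\to\infty}\E\bigl[|Y^{(l)}-Y^{(m)}|^2\bigr]\leq\sum_{n>m}\frac{4}{n^2}.
\]
Thus $v<\infty$ and $Y^{(m)}\to Y$ in $L^2$, and so $(Y^{(m)})^2\to Y^2$ in $L^1$. Both $Y^{(m)}$ and $(Y^{(m)})^2$ are polynomials in $W$ without constant term. They have mean zero, and hence so do $Y$ and $Y^2$. Finally, $v>0$ because $\im Y$ never vanishes.
\end{proof}

The next corollary is not used below. We include it because it recovers the logarithmic moments of \cite[Proposition 2.4]{Disc} with no further integration.

\begin{corollary}\label{cor:variance}
If $X\sim C(\gamma)$, then $\E[\log|X|]=\log|\gamma|$ and
\[
v=2\,\V(\log|X|)=2\theta(\pi-\theta).
\]
\end{corollary}

\begin{proof}
Proposition \ref{prop:key} shows that $\re Y=\log|X|-\log|\gamma|$ and $\im Y$ both have mean $0$ and variance $v/2$. Taking expectations in
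\[
(\im Y+\theta)(\im Y-\pi+\theta)=0
\]
gives $v/2=\theta(\pi-\theta)$.
\end{proof}

\section{Central limit theorem and confidence disc and square}\label{sec:disc}

Let $Z$ be a standard complex normal random variable, so that $\re Z$ and $\im Z$ are independent with law $N(0,1/2)$. Its density is $\pi^{-1}e^{-|z|^2}$, and hence $P(|Z|\leq r)=1-e^{-r^2}$ for $r\geq0$.

Besides the law of large numbers, we use two textbook results \cite[Chapter 2]{Vaart}. The central limit theorem says that the sum of $N$ independent copies of a centred, square integrable random vector, divided by $\sqrt N$, converges in law to the centred normal vector with the same covariance matrix. Slutsky's lemma says that $A_NB_N\to cA$ in law if $A_N\to A$ in law and $B_N$ converges in probability to a constant $c$.

Let $X_1,X_2,\ldots\sim C(\gamma)$ be independent. For $N\geq2$ we define, as in \cite{Disc},
\[
P_N:=\prod_{j=1}^N X_j^{1/N},\qquad
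V_N:=\frac{1}{N-1}\sum_{j=1}^N|\log X_j|^2-\Biggl|\frac1N\sum_{j=1}^N\log X_j\Biggr|^2.
\]
By the Cauchy--Schwarz inequality, $V_N\geq\frac{1}{N(N-1)}\sum_j|\log X_j|^2>0$ almost surely.

\begin{lemma}\label{lem:clt}
As $N\to\infty$,
\[
T_N:=\frac{\sqrt N\,(P_N-\gamma)}{\sqrt{V_N}\,P_N}\to Z\quad\text{in law}.
\]
\end{lemma}

\begin{proof}
Let $S_N:=\frac1N\sum_{j=1}^N(\log X_j-\log\gamma)$, so that $P_N=\gamma e^{S_N}$. Define the continuous function $h$ by $h(z):=(1-e^{-z})/z$ and $h(0):=1$. Then
\begin{equation}\label{eq:factor}
T_N=\sqrt{\frac Nv}\,S_N\;\cdot\;\sqrt{\frac{v}{V_N}}\,h(S_N).
\end{equation}
The identities $\E[Y]=\E[Y^2]=0$ say that $\re Y$ and $\im Y$ are centred and uncorrelated, each with variance $v/2$. So $\sqrt{N/v}\,S_N\to Z$ in law by the central limit theorem. By the law of large numbers, $S_N\to0$ and $V_N\to\E[|\log X_1|^2]-|\E[\log X_1]|^2=v$ in probability. The remaining factor in \eqref{eq:factor} thus tends to $1$ in probability, and Slutsky's lemma applies.
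\end{proof}

\begin{theorem}[{\cite[Theorem 3.5]{Disc}}]\label{thm:disc}
Let $B(p,r)$ be the disc with centre $p$ and radius $r$. For every $\mu\in\R$, $\sigma>0$ and $0<\alpha\leq1$, with $R_\alpha:=\sqrt{-\log\alpha}$,
\[
\lim_{N\to\infty}P\left(\gamma\in B\left(P_N,\frac{\sqrt{V_N}}{\sqrt N}R_\alpha|P_N|\right)\right)=1-\alpha.
\]
\end{theorem}

\begin{proof}
The event is $\{|T_N|\leq R_\alpha\}$ for the closed disc and $\{|T_N|<R_\alpha\}$ for the open disc. Since $|Z|$ has no atom, Lemma \ref{lem:clt} shows that either probability tends to $1-e^{-R_\alpha^2}=1-\alpha$.
\end{proof}

The same lemma gives the square and the two intervals.

\begin{corollary}[{\cite[Corollaries 3.6 and 3.7]{Disc}}]\label{cor:square}
Let $0<\alpha\leq1$, $\beta:=(1-\sqrt{1-\alpha})/2$ and $s_N:=|P_N|\sqrt{V_N/(2N)}$. Write $\rho_t$ for the upper $t$-quantile of $N(0,1)$. Then each of the following events has probability tending to $1-\alpha$:
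\begin{enumerate}
\item $\max\{|\re P_N-\mu|,\,|\im P_N-\sigma|\}\leq\rho_\beta s_N$;
\item $|\re P_N-\mu|\leq\rho_{\alpha/2}s_N$;
\item $|\im P_N-\sigma|\leq\rho_{\alpha/2}s_N$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $P_N=\gamma e^{S_N}\to\gamma$ in probability, and the law of $Z$ is invariant under rotations. Hence
\[
\frac{P_N-\gamma}{s_N}=\sqrt2\,\frac{P_N}{|P_N|}\,T_N\to\sqrt2\,Z\quad\text{in law}.
\]
The real and imaginary parts of $\sqrt2\,Z$ are independent with law $N(0,1)$. So the first probability tends to $(1-2\beta)^2=1-\alpha$, and the other two tend to $1-2(\alpha/2)=1-\alpha$.
\end{proof}

\begin{remark}\label{rem:branch}
In \cite{Disc} any fixed branch $\log+\,2k\pi i$, with $k$ an integer, is allowed. Changing the branch alters neither $Y$ nor $P_N$. It does alter $V_N$, but $V_N$ remains positive and still converges in probability to $v$. We used nothing else about $V_N$, so the proofs hold for every branch. For the same reason they hold with the usual centred sample variance of the $\log X_j$ in place of $V_N$.
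\end{remark}

\end{document}
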